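\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\qed}{\hfill$\Box$}

\title{\bf A Short Proof of the General Loss Bound\\
for Universal Sequence Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor that does not know the distribution $\mu$ of a sequence
can base its actions on a Bayes mixture $\xi$. Hutter's loss bound
says that, for any loss function with values in $[0,1]$, this raises
the total expected loss from $L_\mu$ to at most
$L_\mu+H+\sqrt{4L_\mu H+H^2}$, where $H$ is the relative entropy of
$\mu$ and $\xi$. The original argument splits into cases and ends in
two inequalities whose verification is partly numerical. Here the
bound is proved, with the same constants, from $\ln u\le u-1$ and one
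derivative. The proof is the same for every finite alphabet and every
action space, and the loss may depend on time and history. Omitting
its last estimate gives a stronger bound, which is attained.
\end{abstract}

\section{Introduction}\label{secInt}

\subsection{Prediction and Decision}
Is it worth carrying an umbrella today? Should a share be kept or
sold? Such decisions depend on how a sequence of observations will
continue. Someone who knows the law $\mu$ of the sequence simply takes
the action of least expected loss. Usually one has only a list of
candidates for $\mu$, and would like to know how much this ignorance
costs.

\subsection{Universal Sequence Prediction}
Following Solomonoff \cite{Sol64,Sol78}, one replaces $\mu$ by a
weighted average $\xi$ of the candidates. The main theorem of Hutter
\cite{Hut01} bounds the resulting excess loss for every bounded loss
function. Its proof is sketched there up to two inequalities, each in
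two probabilities and a free parameter. The later paper
\cite[Sec.~5]{Hut03a} proves a slightly weaker bound in full. For the
original bound it reports that the proof is very long and involves
numerical or graphical analysis, and postpones it in the hope of a
simplification. The shorter arguments that I know of either treat only
the error loss or give weaker constants. They are discussed in
Section~\ref{secEarlier}, together with the sources of the ideas used
here.

\subsection{Contents}
The purpose of this note is to give a short and complete proof of the
original bound. No outside result is needed.

{\bf Section \ref{secSetup}} fixes the notation and bounds the
relative entropy.

{\bf Section \ref{secLoss}} states and proves the unit loss bound
(Theorem~\ref{thUnit}). The whole argument is in
Section~\ref{secProof}. The general loss bound (Theorem~\ref{thGen})
and a sharp form (Theorem~\ref{thSharp}) are read off from it.

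{\bf Section \ref{secGames}} derives the bound on the time to win a
game of chance and interprets the proof as a bet.

{\bf Section \ref{secOut}} compares the proof with earlier work and
points out two further connections.

\section{Setup}\label{secSetup}

\subsection{Strings and Probability Distributions}
Let $\X$ be a finite alphabet; \cite{Hut01} has $\X=\{0,1\}$. Write
$x_{1:t}=x_1\ldots x_t$ and $x_{<t}=x_{1:t-1}$. For a distribution
$\rho$ on sequences, $\rho(x_{1:t})$ is the probability of the prefix
$x_{1:t}$, and $\rho_t:=\rho(x_{1:t})/\rho(x_{<t})$ is the conditional
probability of $x_t$. The sequence is drawn from $\mu$. Expectation
under $\mu$ is written $\E$, and $\E_t:=\E[\,\cdot\,|x_{<t}]$. Both
are finite sums, taken over strings of positive $\mu$-probability.

\subsection{Mixture and Relative Entropy}
Let $M$ be a countable set of distributions with $\mu\in M$, and let
$\xi:=\sum_{\nu\in M}w_\nu\nu$, with positive weights summing to one.
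The relative entropies of one step and of $n$ steps are
\[
  h_t:=\E_t\ln\frac{\mu_t}{\xi_t},\qquad H_n:=\sum_{t=1}^n\E\,h_t .
\]
The conditional probabilities telescope, and $\xi\ge w_\mu\mu$, so
\begin{equation}\label{eqH}
  H_n=\E\ln\frac{\mu(x_{1:n})}{\xi(x_{1:n})}\le\ln\frac1{w_\mu}.
\end{equation}

\section{Loss Bounds}\label{secLoss}

\subsection{Unit Loss Function}
After seeing $x_{<t}$, a predictor chooses an action $y_t$ from a set
$\Y$. Then $x_t$ is revealed and the predictor pays $l_{x_ty_t}$. The
function $l$ may also depend on $t$ and $x_{<t}$, which is suppressed
in the notation. Actions have no effect on the sequence.

The scheme $\Lambda_\rho$ chooses an action $y_t^\rho$ that minimizes
$\sum_{x_t}\rho_t\,l_{x_ty_t}$. A minimizer is assumed to exist, as it
does for finite $\Y$, and ties may be broken in any way. For a fixed
horizon $n$, the total expected loss of $\Lambda_\rho$ is
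\[
  L_\rho:=\sum_{t=1}^n\E\,l_{x_ty_t^\rho}.
\]

\begin{theorem}[Unit loss bound {\cite[Thm.~2]{Hut01}}]\label{thUnit}
If all losses lie in $[0,1]$, the universal scheme $\Lambda_\xi$ and
the informed scheme $\Lambda_\mu$ satisfy
\[
  0\;\le\;L_\xi-L_\mu\;\le\;H_n+\sqrt{4L_\mu H_n+H_n^2},
\]
where $H_n\le\ln(1/w_\mu)$ by (\ref{eqH}).
\end{theorem}

\subsection{Proof of Theorem \ref{thUnit}}\label{secProof}
Let $a_t$ and $b_t$ be the losses of $\Lambda_\xi$ and $\Lambda_\mu$
in step $t$, and put $\Delta:=L_\xi-L_\mu$ and $S:=L_\xi+L_\mu$. The
definition of $\Lambda_\mu$ gives $\Delta\ge0$. For $0\le\lambda<1$
define
\[
  k_t:=1+\lambda(a_t-b_t)\in[1-\lambda,\,1+\lambda],
  \qquad
  F(\lambda):=\sum_{t=1}^n\E\ln k_t .
\]

\paragraph{The height of $F$.}
Fix $x_{<t}$. The definition of $\Lambda_\xi$ gives
$\sum_{x_t}\xi_t(a_t-b_t)\le0$, so $\sum_{x_t}\xi_tk_t\le1$. By
$\ln u\le u-1$,
\begin{equation}\label{eqHeight}
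  \E_t\ln k_t-h_t\;=\;\E_t\ln\frac{\xi_tk_t}{\mu_t}
  \;\le\;\sum_{x_t}\xi_tk_t-1\;\le\;0 .
\end{equation}
Taking expectations and summing over $t$ yields $F(\lambda)\le H_n$.
In particular $H_n\ge F(0)=0$, so we may assume $\Delta>0$. Then
$0<\Delta/S\le1$.

\paragraph{The slope of $F$.}
Since $a_t,b_t\ge0$ and $1-\lambda\le k_t\le1+\lambda$, we have for
$0\le\lambda<\Delta/S$
\begin{equation}\label{eqSlope}
  F'(\lambda)=\sum_{t=1}^n\E\Big[\frac{a_t}{k_t}-\frac{b_t}{k_t}\Big]
  \;\ge\;\frac{L_\xi}{1+\lambda}-\frac{L_\mu}{1-\lambda}
  \;=\;\frac{\Delta-\lambda S}{1-\lambda^2}
  \;\ge\;\Delta-\lambda S .
\end{equation}
As $F$ starts at $0$ and never exceeds $H_n$,
\begin{equation}\label{eqMain}
  H_n\;\ge\;\int_0^{\Delta/S}(\Delta-\lambda S)\,d\lambda
  \;=\;\frac{\Delta^2}{2S}.
\end{equation}
With $S=\Delta+2L_\mu$ this reads
$(\Delta-H_n)^2\le4L_\mu H_n+H_n^2$, which proves the theorem. \qed

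\subsection{General Loss}
The proof already allows the loss to vary with time and history. Its
range can be changed by scaling.

\begin{theorem}[General loss bound {\cite[Thm.~3]{Hut01}}]\label{thGen}
If all losses lie in $[l_{min},\,l_{min}+l_\Delta]$ with
$l_\Delta>0$, then
\[
  0\;\le\;L_\xi-L_\mu\;\le\;
  l_\Delta H_n+\sqrt{4(L_\mu-nl_{min})\,l_\Delta H_n+l_\Delta^2H_n^2}.
\]
\end{theorem}

Indeed, the loss $(l-l_{min})/l_\Delta$ lies in $[0,1]$, has the same
minimizing actions as $l$, and has totals
$(L_\rho-nl_{min})/l_\Delta$. Apply Theorem~\ref{thUnit} to it and
multiply by $l_\Delta$. \qed

\subsection{Sharp Form}
The same computation gives two refinements. Neither is needed for
Theorems~\ref{thUnit} and~\ref{thGen}.

\begin{theorem}[Sharp loss bound]\label{thSharp}
Let all losses lie in $[0,1]$, and set
$V_n:=\sum_{t=1}^n\E|a_t-b_t|$, so that
$V_n\le\min\{n,\,L_\xi+L_\mu\}$. Reading a term with coefficient $0$
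as $0$, we have
\[
\begin{array}{rl}
  i)  & \displaystyle
        L_\xi\ln\frac{2L_\xi}{L_\xi+L_\mu}
        +L_\mu\ln\frac{2L_\mu}{L_\xi+L_\mu}\;\le\;H_n,\\[3ex]
  ii) & L_\xi-L_\mu\;\le\;\sqrt{2V_nH_n}.
\end{array}
\]
\end{theorem}

For $L_\mu=0$, part $(i)$ gives $L_\xi\le\log_2(1/w_\mu)$ in place of
the $2\ln(1/w_\mu)$ of Theorem~\ref{thUnit}. For the error loss this
special case is in \cite{Hut03b}. Part $(ii)$ contains both
(\ref{eqMain}) and the bound $\sqrt{2nH_n}$ of Merhav and Feder
\cite{MF98}.

\paragraph{Proof.}
Both claims are trivial for $\Delta=0$, so let $\Delta>0$. Integrating
the first inequality of (\ref{eqSlope}), which holds for all
$0\le\lambda<1$, gives
\begin{equation}\label{eqLinear}
  L_\xi\ln(1+\lambda)+L_\mu\ln(1-\lambda)\;\le\;H_n .
\end{equation}
Letting $\lambda\uparrow\Delta/S$ proves $(i)$. For $(ii)$, subtract
$\min\{a_t,b_t\}$ from both $a_t$ and $b_t$. They stay nonnegative,
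$k_t$ and $\Delta$ do not change, and $S$ becomes $V_n$. So
(\ref{eqSlope}) and (\ref{eqMain}) hold with $V_n$ in place of $S$.
\qed

\paragraph{Equality in $(i)$.}
Take $\X=\Y=\{0,1\}$ and the error loss, which is $1$ for $x\ne y$ and
$0$ otherwise. Fix $\frac12<q\le1$. For $s\in\{0,1\}^n$, let $\mu_s$
draw the first $n$ bits independently, with $x_t=s_t$ with probability
$q$. Let $M$ consist of these $2^n$ distributions, with equal weights.
Then $\xi_t=\frac12$ for $t\le n$, so $\Lambda_\xi$ may always predict
$0$. For $\mu=\mu_{1\ldots1}$ this gives
\[
  L_\xi=nq,\qquad L_\mu=n(1-q),\qquad
  H_n=nq\ln(2q)+n(1-q)\ln\big(2(1-q)\big),
\]
and $(i)$ holds with equality. For $q=1$ we get $L_\xi=\log_2|M|$.
Lower bounds of this kind are due to Hutter \cite{Hut01,Hut03b}.

\section{Application to Games of Chance}\label{secGames}

\subsection{Time to Win}
Suppose that each action earns a profit in
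$[p_{max}-p_\Delta,\,p_{max}]$, with $p_\Delta>0$, and that
$\Lambda_\rho$ maximizes the $\rho$-expected profit. Let $\bar p_\rho$
be its $\mu$-expected profit per round over the first $n$ rounds.

\begin{theorem}[Time to win]\label{thWin}
With $d_\mu:=\ln(1/w_\mu)$,
\[
  0\;\le\;\bar p_\mu-\bar p_\xi\;\le\;p_\Delta\sqrt{2d_\mu/n}.
\]
Hence $\bar p_\xi>0$ whenever $\bar p_\mu>0$ and
$n>2(p_\Delta/\bar p_\mu)^2d_\mu$.
\end{theorem}

To see this, assign to a profit $p$ the loss $(p_{max}-p)/p_\Delta$.
Then $\Delta=n(\bar p_\mu-\bar p_\xi)/p_\Delta$, and
Theorem~\ref{thSharp}$(ii)$ applies with $V_n\le n$ and
$H_n\le d_\mu$. \qed

\medskip\noindent
This implies \cite[Thm.~4]{Hut01}, with half as many rounds. The
Merhav--Feder bound gives the same improvement.

\subsection{Information-Theoretic Interpretation}
A gambler in the style of Kelly \cite{Kel56} stakes a fraction
$\lambda$ of his capital in every round on $\Lambda_\xi$ doing worse
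than $\Lambda_\mu$. His capital is multiplied by $k_t$, and
$F(\lambda)$ is its expected final logarithm. Under $\xi$ the bet is
at best fair. By (\ref{eqHeight}), he can therefore gain no more than
the information $H_n$ that separates $\mu$ from $\xi$. By
(\ref{eqSlope}), an excess loss $\Delta$ lets him gain at least
$\Delta^2/(2S)$.

\section{Outlook}\label{secOut}

\subsection{Comparison with Earlier Proofs}\label{secEarlier}
The argument of \cite{Hut01,Hut03a} seeks a linear bound on the loss
of a single step. It distinguishes the signs of the loss differences,
and then the cases $\xi_t\le\frac12$ and $\xi_t\ge\frac12$. In each
case it examines the boundary values and stationary points of a
function of two probabilities. Larger alphabets are reduced to the
binary one with Lagrange multipliers. None of these steps occurs in
Section~\ref{secProof}. The part carried out in full in \cite{Hut03a}
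gives $\Delta\le2H_n+2\sqrt{L_\mu H_n}$.

For the error loss, \cite{Hut03b} has an elementary proof of the full
bound, even with a squared Euclidean distance in place of $H_n$. The
symmetric form (\ref{eqMain}) and an analogue of
Theorem~\ref{thSharp}$(ii)$ appear there for that loss. For general
losses, \cite{Hut07} proves a bound in terms of the Hellinger
distance. Expressed through $H_n$ it gives
$\Delta\le2H_n+2\sqrt{2L_\mu H_n}$, whose square-root term is too
large by a factor $\sqrt2$. Foster and Krishnamurthy \cite{FK21}
obtain related bounds for plug-in classifiers through the triangular
discrimination, also with larger constants.

Inequality (\ref{eqHeight}) is a known device. It is the easy half of
the dual formula of Honda and Takemura \cite{HT10} for the least
relative entropy under a constraint on the mean. The closest use that
I know of is by Wang and Mao \cite{WM24}, who apply it to loss
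differences in generalization bounds. They then bound $\ln(1+x)$ from
below by a quadratic, which in the present notation gives
\[
  \Delta^2\;\le\;2\Big(\Delta+\sum_{t=1}^n\E(a_t-b_t)^2\Big)H_n
  \;\le\;4L_\xi H_n .
\]
This falls short of the required $2(L_\xi+L_\mu)H_n$. They also obtain
the constant $1/\ln2$ when the loss difference is nonnegative. A
relative of Theorem~\ref{thSharp}$(i)$, which compares the training
loss with the mean of training and population loss, is due to
Hellstr\"om and Durisi \cite{HD22}. What the present note adds is the
use of (\ref{eqHeight}) in this problem together with the slope
estimate (\ref{eqSlope}), which keeps the full constant.

\subsection{Semimeasures}
Section~\ref{secProof} uses only $\sum_{x_t}\xi_t\le1$, not equality.
If $\xi\ge w_\mu\mu$ is a semimeasure, then
$\prod_{t\le n}\xi_t\ge\xi(x_{1:n})$, so $H_n\le\ln(1/w_\mu)$ remains
true as well. All four theorems therefore hold for Solomonoff's
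unnormalized prior and any computable $\mu$.

\subsection{The Weighted Majority Algorithm}
Hutter \cite{Hut01} observed that his bound resembles those for
prediction with expert advice. Substituting
$\lambda=(1-\beta)/(1+\beta)$ with $0<\beta<1$ in (\ref{eqLinear})
gives
\[
  L_\xi+L_\mu\;\le\;
  \frac{H_n+L_\mu\ln(1/\beta)}{\ln\big(2/(1+\beta)\big)} .
\]
The right side is the Weighted Majority mistake bound of Littlestone
and Warmuth \cite{LW94}, with $H_n$ for the logarithm of the number of
experts and $L_\mu$ for the mistakes of the best one. Here $\beta$
belongs to the analysis only, so $\Lambda_\xi$ meets the bound for all
$\beta$ at once.

\section{Summary}
Hutter's unit and general loss bounds have been proved with their
original constants by estimating one function,
$F(\lambda)=\sum_t\E\ln(1+\lambda(a_t-b_t))$. Its height is at most
$H_n$, and its slope is at least $\Delta-\lambda S$ up to
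$\lambda=\Delta/S$. The area of the triangle under this line gives the
theorem.

\begin{thebibliography}{99}\small

\bibitem{FK21} D.~J. Foster and A.~Krishnamurthy.
Efficient first-order contextual bandits: prediction, allocation, and
triangular discrimination. {\em NeurIPS}, 2021. arXiv:2107.02237.

\bibitem{HD22} F.~Hellstr\"om and G.~Durisi.
A new family of generalization bounds using samplewise evaluated CMI.
{\em NeurIPS}, 2022. arXiv:2210.06422.

\bibitem{HT10} J.~Honda and A.~Takemura.
An asymptotically optimal bandit algorithm for bounded support models.
{\em COLT}, 2010.

\bibitem{Hut01} M.~Hutter.
General loss bounds for universal sequence prediction.
Technical Report IDSIA-03-01, 2001. arXiv:cs/0101019.

\bibitem{Hut03a} M.~Hutter.
Convergence and loss bounds for Bayesian sequence prediction.
{\em IEEE Transactions on Information Theory}, 49, 2003.
arXiv:cs/0301014.

\bibitem{Hut03b} M.~Hutter.
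Optimality of universal Bayesian sequence prediction for general loss
and alphabet. {\em Journal of Machine Learning Research}, 4, 2003.
arXiv:cs/0311014.

\bibitem{Hut07} M.~Hutter.
On universal prediction and Bayesian confirmation.
{\em Theoretical Computer Science}, 384, 2007. arXiv:0709.1516.

\bibitem{Kel56} J.~L. Kelly.
A new interpretation of information rate.
{\em Bell System Technical Journal}, 35, 1956.

\bibitem{LW94} N.~Littlestone and M.~K. Warmuth.
The weighted majority algorithm.
{\em Information and Computation}, 108, 1994.

\bibitem{MF98} N.~Merhav and M.~Feder.
Universal prediction.
{\em IEEE Transactions on Information Theory}, 44, 1998.

\bibitem{Sol64} R.~J. Solomonoff.
A formal theory of inductive inference, Parts I and II.
{\em Information and Control}, 7, 1964.

\bibitem{Sol78} R.~J. Solomonoff.
Complexity-based induction systems: comparisons and convergence
theorems. {\em IEEE Transactions on Information Theory}, 24, 1978.

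\bibitem{WM24} Z.~Wang and Y.~Mao.
Generalization bounds via conditional $f$-information.
{\em NeurIPS}, 2024. arXiv:2410.22887.

\end{thebibliography}
\end{document}
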